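# Perturbed Projections for the Multiple-Sets Split Feasibility Problem: How Fast Must the Sets Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the perturbed projection method of Censor, Motova and Segal in Euclidean space, where step $k$ uses convex approximations of the constraint sets with error $O(\delta_k)$. Assume that the constrained proximity function has a minimizer. We show that summability of $\delta_k$, weighted by the relaxation parameters, guarantees convergence, and that square summability suffices for consistent problems. We characterize the problems that need no rate at all. For every other problem whose matrix is not constant on the solution set, the respective summability condition is also necessary. For the remaining problems we obtain a necessary condition that is one power weaker. With constant relaxation, the critical exponents of summability that occur form exactly the set $[1,3]\cup\{\infty\}$. In the consistent case, the simultaneous subgradient algorithm also withstands square summable errors in its half-spaces.

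## 1 Introduction

### 1.1 The multiple-sets split feasibility problem

Many inverse problems constrain both an unknown vector and its image under a known matrix. Given nonempty closed convex sets $\Omega,C_1,\dots,C_t\subseteq R^n$ and $Q_1,\dots,Q_r\subseteq R^m$, and a nonzero $m\times n$ matrix $A$, the constrained *multiple-sets split feasibility problem* (MSSFP) is

$$\text{find } x\in\Omega\cap C_1\cap\dots\cap C_t \text{ such that } Ax\in Q_1\cap\dots\cap Q_r. \tag{1}$$

The two-sets case goes back to Censor and Elfving [6] and is commonly solved by Byrne's CQ-algorithm [5]. The general model was proposed in [7] with radiation therapy planning in view. Since the constraints may conflict, one minimizes over $\Omega$ the proximity function

$$p(x)=\frac12\sum_{i=1}^t\alpha_i\operatorname{dist}(x,C_i)^2+\frac12\sum_{j=1}^r\beta_j\operatorname{dist}(Ax,Q_j)^2, \tag{2}$$

where the weights are positive. We assume throughout that the set $S$ of these minimizers is nonempty. The problem is *consistent* if (1) is solvable, in which case $S$ is its solution set.

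Censor, Motova and Segal [8, Theorem 15] analyzed a projected gradient iteration for (2), with relaxation parameters $\varepsilon_k$, in which each set $D$ of the problem is replaced at step $k$ by a set $D_k$ converging to it. They proved convergence to a point of $S$ when $\sum\varepsilon_k(1-\varepsilon_k)=\infty$ and, for every set and every $\rho>0$,

$$\sum_k\varepsilon_k d_\rho(D_k,D)<\infty,\qquad d_\rho(D',D):=\sup_{\|y\|\le\rho}\|P_{D'}(y)-P_D(y)\|. \tag{3}$$

Here $P_D$ is the orthogonal projection onto $D$. We measure errors instead by the Attouch–Wets distances

$$h_\rho(D',D):=\sup_{\|y\|\le\rho}|\operatorname{dist}(y,D')-\operatorname{dist}(y,D)|\le d_\rho(D',D). \tag{4}$$

The two can differ greatly. Cutting a cap of height $\delta$ off the unit disc gives $h_3\le\delta$, while $d_3$ is of order $\sqrt\delta$. For such errors with $\delta_k=k^{-\theta}$ and constant $\varepsilon_k$, condition (3) demands $\theta>2$. We show that $\theta>1$ always suffices, that $\theta>1/2$ suffices for consistent problems, and that neither bound can be lowered.

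In Section 2 we replace (3) by a condition that involves only a neighborhood of one solution. Section 3 contains the main result, Theorem 7, which classifies problems by the errors they tolerate. It identifies exactly the problems for which any convergent approximation works. For the others it gives a necessary and sufficient rate, provided that $A$ is not constant on $S$, and in some further cases. In particular, the classification is complete when $A$ is injective.

When $A$ is constant on $S$, our necessary and sufficient conditions may differ by one power, and we have no exact criterion for each individual problem of this kind. Theorem 10, whose examples are given in the Appendix, shows that every exponent between the two bounds does occur. Section 4 extends the subgradient theorem [8, Theorem 6] to inexact half-spaces.

### 1.2 Perturbed sets in earlier work

The method of [8] builds on Santos and Scheimberg [15] and on Zhao and Yang [18]. Xu [16] extended the underlying Krasnoselskii–Mann theorem to Banach spaces, retaining summability of the operator errors, and Dang, Gao and Han [10] added inertia. For consistent convex feasibility problems, it is classical that convergent approximations by *supersets* need no rate, see Bauschke and Borwein [3, Section 4].

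Our sufficiency proof is a quasi-Fejér argument, see Combettes [9]. It sums defects of monotonicity instead of operator errors. That idea appears, for continuous time, in Attouch, Cabot and Czarnecki [1], who also discuss Lemaire's earlier diagonal methods.

The closest work on stability concerns alternating projections between two sets in Hilbert space. De Bernardi and Miglierina [11] proved convergence under arbitrary Attouch–Wets perturbations when the intersection has an interior point, or is a single point at which the sets are separated by a strongly exposing functional. They also gave counterexamples based on tilting the sets back and forth. The distance of the iterates to the solution set is studied in [12] and by Battistoni, Daniilidis, De Bernardi and Miglierina [2], who steer the iterates by tilting as well.

We borrow the idea of tilting. Lemma 3(ii) and the first two cases in the proof of Theorem 7(i) are counterparts of these stability results, which involve no rates. To our knowledge, the problem-by-problem thresholds and the range of critical exponents are new.

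## 2 The perturbed projection method under a local condition

We list all the data in one family:

$$(D_0,A_0,w_0)=(\Omega,I,1),\quad (D_i,A_i,w_i)=(C_i,I,\alpha_i),\quad (D_{t+j},A_{t+j},w_{t+j})=(Q_j,A,\beta_j).$$

Unrestricted sums over $l$ run from $0$ to $t+r$. The function $p$ is convex, and its gradient

$$\nabla p(x)=\sum_{l\ge1}w_lA_l^T(I-P_{D_l})(A_lx)$$

is Lipschitz with constant $L=\sum_{l\ge1}w_l\|A_l\|^2$. Throughout we fix

$$0<s<2/L,\qquad \varepsilon_k\in(0,1],\qquad \sum_k\varepsilon_k=\infty .$$

The operators $I-s\nabla p$ and $N:=P_\Omega(I-s\nabla p)$ are nonexpansive, and $S$ is the set of fixed points of $N$, see [7, 8]. When the sets $D_l$ are replaced by nonempty closed convex sets $D_{l,k}$ or $D_l'$, we write $p_k,N_k$ or $p',N'$. The letters $K$ and $c$ denote positive constants that may change from line to line and do not depend on $k$.

**Algorithm 1** [8, Algorithm 14] ***The perturbed projection algorithm***

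**Initialization:** Choose any $x^0\in R^n$.

**Iterative step:** From $x^k$ compute

$$x^{k+1}=(1-\varepsilon_k)x^k+\varepsilon_kN_k(x^k).$$

We use the following facts about nonempty closed convex sets in Euclidean space [14, Chapter 4]. Mosco convergence $D_k\to D$ is equivalent to $h_\rho(D_k,D)\to0$ for all $\rho$. It implies that $P_{D_k}\to P_D$ uniformly on bounded sets, and that each compact subset of $\operatorname{int}D$ eventually lies in $D_k$. Hence, if $D_{l,k}\to D_l$ for all $l$, then $\nabla p_k\to\nabla p$ and $N_k\to N$ uniformly on bounded sets.

Both the positive and the negative results rest on one inequality. Given sets $D_l'$ and a point $x$, put

$$y_0=N'(x),\quad g_0=\frac{x-s\nabla p'(x)-y_0}{s},\qquad y_l=P_{D_l'}(A_lx),\quad g_l=A_lx-y_l\quad(l\ge1).$$

For every $l$, the point $y_l$ lies in $D_l'$ and $g_l$ is normal to $D'_l$ at $y_l$.

**Lemma 2** *Let $z\in R^n$, and let vectors $\bar v_l$ satisfy $\sum_lw_lA_l^T\bar v_l=0$. Put $\bar y_0=z$, put $\bar y_l=A_lz-\bar v_l$ for $l\ge1$, and define*

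$$E^2=\sum_lw_l\|g_l-\bar v_l\|^2,\qquad \Gamma_l=\langle g_l-\bar v_l,\;y_l-\bar y_l\rangle .$$

*Then, with $\kappa=\min\{s^2,s(2-sL)\}$ and a constant $K$ depending only on $s$, $A$ and the weights,*

$$\|N'(x)-z\|^2\le\|x-z\|^2-\kappa E^2-2s\sum_lw_l\Gamma_l, \tag{5}$$

$$\|y_l-\bar y_l-A_l(x-z)\|\le KE\quad\text{for all } l\ge 0. \tag{6}$$

**Proof.** Put $\Delta_l=g_l-\bar v_l$ and $G=\sum_{l\ge1}w_lA_l^T\Delta_l$. Then

$$x-y_0=s(\Delta_0+G),\qquad A_l(x-z)=\Delta_l+y_l-\bar y_l\quad(l\ge1).$$

The Cauchy–Schwarz inequality gives $\|G\|^2\le L\sum_{l\ge1}w_l\|\Delta_l\|^2$, so (6) holds. Moreover,

$$\begin{aligned}\|x-z\|^2-\|y_0-z\|^2&=\|x-y_0\|^2+2\langle x-y_0,y_0-z\rangle\\&=s^2\|\Delta_0+G\|^2+2s\Gamma_0+2s\langle G,x-z\rangle-2s^2\langle G,\Delta_0+G\rangle\\&=s^2\|\Delta_0\|^2-s^2\|G\|^2+2s\sum_{l\ge1}w_l\|\Delta_l\|^2+2s\sum_lw_l\Gamma_l .\end{aligned}$$

The bound on $\|G\|^2$ now gives (5). ■

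By monotonicity of normal cones,

$$\Gamma_l\ge0\quad\text{whenever } \bar y_l\in D_l' \text{ and } \bar v_l \text{ is normal to } D_l' \text{ at } \bar y_l. \tag{7}$$

By convexity of the squared norm, for any real number $\Pi$,

$$\|N_k(x^k)-z\|^2\le\|x^k-z\|^2-\Pi\quad\Longrightarrow\quad\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\varepsilon_k\Pi. \tag{8}$$

For $z\in S$, let $y_l(z)=P_{D_l}(A_lz)$, and define the *residuals*

$$v_0=-\nabla p(z),\qquad v_l=A_lz-y_l(z)\quad(l\ge1).$$

Each $v_l$ is normal to $D_l$ at $y_l(z)$, and $\sum_l w_lA_l^Tv_l=0$. Apply Lemma 2 and (7) with $D_l'=D_l$ and $\bar v_l=v_l$. If $x\in S$, then (5) forces $E=0$. Thus the residuals do not depend on $z$, and

$$y_l(z')-y_l(z)=A_l(z'-z)\qquad(z,z'\in S). \tag{9}$$

If $x\notin S$, then $N(x)\ne x$, so $E>0$ by (6). Therefore

$$\|N(x)-z\|<\|x-z\|\qquad(x\notin S,\ z\in S). \tag{10}$$

The problem is consistent exactly when all residuals vanish.

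**Lemma 3** *Suppose that $D_{l,k}\to D_l$ for all $l$, and let $\{x^k\}$ be generated by Algorithm 1.*

*(i) If $\lim\|x^k-z\|$ exists for every $z$ in a nonempty relatively open subset $U$ of $S$, then $\{x^k\}$ converges to a point of $S$.*

*(ii) If $S$ is bounded, then $\operatorname{dist}(x^k,S)\to0$.*

**Proof.** (i) The sequence is bounded. Suppose that it has no cluster point in $S$. Then a tail lies in a compact set disjoint from $S$. Fix $z\in S$. By (10) and uniform convergence, there is $\eta>0$ with $\|x^{k+1}-z\|\le\|x^k-z\|-\eta\varepsilon_k$ for large $k$, which contradicts $\sum\varepsilon_k=\infty$.

So there is a cluster point $x^*\in S$. Any cluster point $x'$ satisfies $\|x'-z\|^2=\|x^*-z\|^2$ for $z\in U$. This equation is affine in $z$, so it holds on the affine hull of $S$. Taking $z=x^*$ gives $x'=x^*$.

(ii) Fix $\tau>0$. By (10), $\operatorname{dist}(N(x),S)<\tau$ on the compact set $S_\tau=\{x\mid\operatorname{dist}(x,S)\le\tau\}$. Hence there is $\eta>0$ such that $\operatorname{dist}(N_k(x),S)\le\tau-\eta$ on $S_\tau$ for large $k$. Nonexpansiveness gives $\operatorname{dist}(N_k(x),S)\le\max\{\operatorname{dist}(x,S),\tau\}-\eta$ for all $x$. Thus

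$$\operatorname{dist}(x^{k+1},S)\le\max\{\operatorname{dist}(x^k,S),\tau\}-\eta\varepsilon_k ,$$

and the iterates enter $S_\tau$ and stay there. ■

**Theorem 4** *Suppose that $D_{l,k}\to D_l$ for all $l$. Fix one point $z^*\in S$ and one radius $\rho>0$, let $B_l$ be the closed ball of radius $\rho$ about $y_l(z^*)$, and put*

$$h_{l,k}=\sup_{y\in B_l}|\operatorname{dist}(y,D_{l,k})-\operatorname{dist}(y,D_l)|,\qquad a_{l,k}=\sup_{y\in D_l\cap B_l}\operatorname{dist}(y,D_{l,k})\le h_{l,k}.$$

*If*

$$\sum_k\varepsilon_k\sum_l\left(a_{l,k}^2+\|v_l\|\,h_{l,k}\right)<\infty, \tag{11}$$

*then every sequence generated by Algorithm 1 converges to a point of $S$.*

**Proof.** Fix $z\in S$ with $\|A_l(z-z^*)\|<\rho/2$ for all $l$, and let $k$ be so large that all $h_{l,k}\le\rho/4$. Apply Lemma 2 with $x=x^k$, $D_l'=D_{l,k}$ and $\bar v_l=v_l$.

Let $y'=P_{D_{l,k}}(\bar y_l)$, so that $\|y'-\bar y_l\|\le a_{l,k}$. Since $g_l$ is normal to $D_{l,k}$ at $y_l$,

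$$\langle g_l,y_l-\bar y_l\rangle\ge-\|g_l\|a_{l,k}\ge-(KE+\|v_l\|)a_{l,k}.$$

Next put $\omega=(1+4\|y_l-y'\|/\rho)^{-1}$. The point $y''=y'+\omega(y_l-y')$ lies in $D_{l,k}\cap B_l$, hence within $h_{l,k}$ of $D_l$. Therefore $\langle v_l,y''-\bar y_l\rangle\le\|v_l\|h_{l,k}$, and so $\omega\langle v_l,y_l-y'\rangle\le2\|v_l\|h_{l,k}$. Using (6), we obtain

$$\langle v_l,y_l-\bar y_l\rangle\le\|v_l\|h_{l,k}(1+2/\omega)\le K\|v_l\|h_{l,k}\,(1+\|x^k-z\|+E).$$

Write $a_k^2=\sum_la_{l,k}^2$ and $b_k=\sum_l\|v_l\|h_{l,k}$. The sequence $\{b_k\}$ is bounded. Insert the two estimates into (5), and absorb the terms linear in $E$ into $\kappa E^2$. By (8),

$$\|x^{k+1}-z\|^2\le(1+K\varepsilon_kb_k)\|x^k-z\|^2+K\varepsilon_k(a_k^2+b_k).$$

By (11), $\lim\|x^k-z\|$ exists, and Lemma 3(i) applies. ■

Theorem 4 contains [8, Theorem 15], by (4), and it allows $\varepsilon_k=1$. Errors enter to the first power only for sets with a nonzero residual. For the other sets, square summability suffices, and approximation by supersets needs no rate.

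## 3 Necessary and sufficient rates

**Definition 5** *Let $\{\delta_k\}$ be a nonnegative sequence tending to zero. Sets $D_{l,k}$ form a **perturbation of order** $\{\delta_k\}$ if for every $\rho$ there is $K_\rho$ such that $h_\rho(D_{l,k},D_l)\le K_\rho\delta_k$ for all $l,k$. The sequence $\{\delta_k\}$ is **tolerated** if Algorithm 1 converges to a point of $S$ for every such perturbation and every starting point.*

**Definition 6** *An index $l$ is **free** if $A_l$ is not constant on $S$. The problem is **robust** if some $z\in S$ satisfies $A_lz\in\operatorname{int}D_l$ for every free index $l$.*

There are three possibilities. If $S$ is a singleton, no index is free. If $A$ is not constant on $S$, all indices are free. Otherwise the free indices are $0,1,\dots,t$. In a robust problem, $v_l=0$ for every free $l$.

**Theorem 7** *Let $\{\delta_k\}$ be a nonnegative sequence tending to zero.*

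*(i) If the problem is robust, then Algorithm 1 converges to a point of $S$ whenever $D_{l,k}\to D_l$ for all $l$.*

*(ii) If $v_l\ne0$ for some free index $l$, then $\{\delta_k\}$ is tolerated if and only if $\sum\varepsilon_k\delta_k<\infty$.*

*Suppose now that the hypotheses of (i) and (ii) both fail.*

*(iii) Let the problem be consistent. Assume that $A$ is not constant on $S$, or that all $Q_j$ are polyhedral, or that $Ax\in\bigcap_j\operatorname{int}Q_j$ for some $x\in R^n$. Then $\{\delta_k\}$ is tolerated if and only if $\sum\varepsilon_k\delta_k^2<\infty$.*

*(iv) For any other consistent problem, $\{\delta_k\}$ is tolerated if $\sum\varepsilon_k\delta_k^2<\infty$, and only if $\sum\varepsilon_k\delta_k^3<\infty$.*

*(v) If the problem is inconsistent, then $A$ is constant on $S$. In this case $\{\delta_k\}$ is tolerated if $\sum\varepsilon_k\delta_k<\infty$, and only if $\sum\varepsilon_k\delta_k^2<\infty$.*

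*When a necessary condition fails, then for every starting point there is a perturbation of order $\{\delta_k\}$ for which the iterates do not converge.*

The necessity proofs drive the iterates back and forth between two solutions. We first prepare this construction, assuming that $S$ is not a singleton.

Fix $z^*$ in the relative interior of $S$, and let $\mathcal N_l$ be the normal cone of $D_l$ at $y_l(z^*)$. By (9), every vector of $\mathcal N_l$ is orthogonal to $A_l(S-S)$ and is normal to $D_l$ at $y_l(z)$ for all $z\in S$.

Given a free index $i$, choose $z^0,z^1\in S$ with $A_iz^0\ne A_iz^1$. Call one of them the *target* $z$ and the other $z'$, and put

$$\pi_z(y)=\frac{\langle y-y_i(z),A_i(z'-z)\rangle}{\|A_i(z'-z)\|^2}.$$

Then $\pi_{z^0}+\pi_{z^1}=1$.

**Lemma 8** *Let $\mu>0$. Suppose that there are constants $c,\delta^*,K_\rho>0$ with the following property. For either target $z$, every $x$ and every $\delta\in(0,\delta^*]$, there are sets $D_l'$ with $h_\rho(D_l',D_l)\le K_\rho\delta$ for all $l$ and $\rho$, such that*

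$$\pi_z(y_i)\ge1/3\quad\Longrightarrow\quad\|N'(x)-z\|^2\le\|x-z\|^2-c\,\delta^\mu. \tag{12}$$

*If $\delta_k\to 0$ and $\sum\varepsilon_k\delta_k^\mu=\infty$, then for every starting point some perturbation of order $\{\delta_k\}$ makes $\{x^k\}$ nonconvergent.*

**Proof.** Use the exact sets until $\delta_k\le\delta^*$ holds for good, and whenever $\delta_k=0$. At all other steps, use the sets of the hypothesis for $x=x^k$, $\delta=\delta_k$ and the current target. Exchange the target after each such step at which $\pi_z(y_i)<1/3$.

By (8), (10) and (12), no target is kept forever. Hence $\pi_{z^0}(y_i)$ is infinitely often below $1/3$ and infinitely often above $2/3$. If $\{x^k\}$ converged, then the points $y_i$ would converge too, because the sets converge. This is a contradiction. ■

For $u\in\mathcal N_i$ define the sheared set

$$\Sigma(u)=\{y-\pi_z(y)u\mid y\in D_i\}.$$

The shear is an affine bijection that preserves $\pi_z$ and fixes $y_i(z)$. Therefore $y_i(z)\in\Sigma(\delta u)$, and

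$$\langle u,y-y_i(z)\rangle\le-\delta\|u\|^2\pi_z(y)\qquad\text{for all } y\in\Sigma(\delta u). \tag{13}$$

All perturbed sets below are images of the $D_l$ under affine bijections that, together with their inverses, differ from the identity by $O(\delta)$ on bounded sets. They therefore satisfy the distance bound of Lemma 8.

**Proof of Theorem 7.** The sufficiency statements in (ii)–(v) follow from Theorem 4. The first assertion of (v) holds because some residual is nonzero, and its index is not free.

*Step 1: proof of (i).* If $S$ is a singleton, use Lemma 3(ii). Otherwise, let $U$ be the set of all $z\in S$ with the property in Definition 6. It is nonempty and relatively open. By Lemma 3(i), it suffices to show that $\lim\|x^k-z\|$ exists for each $z\in U$.

If all indices are free, then $N_k(z)=z$ for large $k$, and $\|x^k-z\|$ is eventually nonincreasing.

Suppose finally that the free indices are $0,\dots,t$. Let $W$ be the range of $A^T$, and let $Z$ be the closed ball of radius $\tau$ about $z$ in the affine space $z+W$. Take $\tau$ so small that $Z\subseteq\operatorname{int}D_l$ for all $l\le t$.

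On $Z$, the vector $\nabla p(x)$ lies in $W$, and so does $\nabla p_k(x)$ for large $k$. Also $\nabla p(z)=0$. Hence $I-s\nabla p$ maps $Z$ into itself, and it coincides there with $N$. Since $A$ is constant on $S$ and injective on $z+W$, we have $Z\cap S=\{z\}$. So (10) gives $\max_{x\in Z}\|N(x)-z\|<\tau$.

It follows that, for large $k$, the operator $I-s\nabla p_k$ maps $Z$ into $Z\subseteq D_{0,k}$. Thus $N_k(Z)\subseteq Z$, and $\operatorname{dist}(x^k,Z)$ is eventually nonincreasing. This distance differs from $\|x^k-z\|$ by at most $\tau$, and $\tau$ is arbitrarily small. Hence $\lim\|x^k-z\|$ exists.

In the remaining steps we verify (12). We assume $\pi_z(y_i)\ge1/3$ and use Lemma 2. Unless stated otherwise, $D_l'=D_l$ and $\bar v_l=v_l$.

*Step 2: necessity in (ii).* Let $i$ be free with $v_i\ne0$, and take $D_i'=\Sigma(\delta v_i)$. Since $\bar y_i\in D_i'$, (13) gives $\Gamma_i\ge\delta\|v_i\|^2/3$. The other $\Gamma_l$ are nonnegative by (7). Thus (5) gives (12) with $\mu=1$.

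From now on the problem is not robust, and $v_l=0$ for all free $l$.

*Step 3: two configurations that give $\mu=2$.* Let $J$ be a set of indices containing a free index $i$. Let $u_l\in\mathcal N_l$ for $l\in J$, with $u_i\ne0$, and take $D_i'=\Sigma(\delta u_i)$. Add (13) to the inequalities $\langle u_l,y_l-\bar y_l\rangle\le0$ for $l\in J\setminus\{i\}$, and apply (6). This gives

$$\Big\langle\sum_{l\in J}A_l^Tu_l,\;x-z\Big\rangle\le KE-c\delta. \tag{14}$$

Since $v_i=0$, all $\Gamma_l$ are nonnegative by (7). If the left side of (14) is nonnegative, then $E\ge c\delta/K$, and (12) holds with $\mu=2$. This can be arranged in each of two configurations.

(a) *There are $u_l\in\mathcal N_l$ with $\sum_lA_l^Tu_l=0$ and $u_i\ne0$ for some free $i$.* Let $J$ contain all indices.

(b) *The set $D_i$ has empty interior for some free $i$.* Then $\pm u\in\mathcal N_i$ for some $u\ne0$. Take $J=\{i\}$ and $u_i=\pm u$, with the sign chosen so that $\langle u_i,A_i(x-z)\rangle\ge0$.

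Suppose that all indices are free, so that the problem is consistent, and that (b) fails. Since the problem is not robust, the nonempty open convex set $\prod_l\operatorname{int}D_l$ misses the subspace $\{(A_lx)_l\mid x\in R^n\}$. A separating functional $(u_l)_l$ vanishes on this subspace and is normal to $\prod_lD_l$ at $(A_lz^*)_l$. Thus (a) holds. This proves (iii) when $A$ is not constant on $S$.

*Step 4: the free indices are $0,\dots,t$.* Either (a) or (b) gives the necessity claims in (iii)–(v), so suppose that both fail. Let $f$ be the second term of (2), and let $F$ be the set of its minimizers over $R^n$. Since $v_l=0$ for $l\le t$, we have $\nabla f=0$ on $S$, and therefore $S=F\cap\bigcap_{l\le t}D_l$.

The problem is not robust, so $\prod_{l\le t}\operatorname{int}D_l$ misses the convex set $\{(x,\dots,x)\mid x\in F\}$. Separation gives vectors $u_l\in\mathcal N_l$ for $l\le t$, with some $u_i\ne0$, such that $-a$ is normal to $F$ at $z^*$, where $a=\sum_{l\le t}u_l$. Since $F$ is invariant under translation by $\ker A$, we can write $a=A^Tb$.

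Consider first a consistent problem, so that $F=\{x\mid Ax\in\bigcap_jQ_j\}$. The normal cone of $F$ at $z^*$ equals $\sum_{l>t}A^T\mathcal N_l$ in each of the following cases:

- all $Q_j$ are polyhedral, or the range of $A$ meets $\bigcap_j\operatorname{int}Q_j$ [13, Theorems 23.8 and 23.9];
- the only vectors $u_l\in\mathcal N_l$, $l>t$, with $\sum_{l>t}A^Tu_l=0$ are zero [14, Theorem 6.14].

In these cases $-a\in\sum_{l>t}A^T\mathcal N_l$, which gives (a). This completes (iii). It also shows that, in the consistent case that remains, there are $u_l\in\mathcal N_l$ for $l>t$, not all zero, with $\sum_{l>t}A^Tu_l=0$.

For $l>t$ now put

$$\begin{cases}\bar v_l=\delta u_l/w_l,\quad \tilde D_l=D_l-\bar v_l & \text{in the consistent case},\\ \bar v_l=v_l,\quad \tilde D_l=D_l & \text{in the inconsistent case},\end{cases}$$

and let $\bar v_l=0$ for $l\le t$. In both cases $\sum_lw_lA_l^T\bar v_l=0$. For $l>t$, the point $\bar y_l$ lies in $\tilde D_l$, and $\bar v_l$ is normal to $\tilde D_l$ there.

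Choose $j>t$ with $\bar v_j\ne0$. For a small constant $\vartheta>0$, take

$$D_i'=\Sigma(\delta u_i),\qquad D_j'=\Big\{y\ \Big|\ y-\vartheta\delta\,\langle b,y-\bar y_j\rangle\frac{\bar v_j}{\|\bar v_j\|}\in\tilde D_j\Big\},$$

and $D_l'=\tilde D_l$ for the other $l>t$. By (7), $\Gamma_l\ge0$ for $l\ne j$.

Put $\tau=\vartheta\delta\|\bar v_j\|$. We have $\bar y_j\in D_j'$, and every $y\in D_j'$ satisfies $\langle\bar v_j,y-\bar y_j\rangle\le\tau\langle b,y-\bar y_j\rangle$. Using (6), and then (14) with $J=\{0,\dots,t\}$, we obtain

$$\Gamma_j\ge-\tau\langle b,y_j-\bar y_j\rangle\ge-\tau\big(\langle a,x-z\rangle+KE\big)\ge\tau(c\delta-KE).$$

Minimizing over $E$ gives

$$\kappa E^2+2sw_j\Gamma_j\ge\tau(c\delta-K\tau),$$

with new constants $c,K$ that do not depend on $\vartheta$. For small $\vartheta$, the right side is at least $c\tau\delta/2$. This is a positive multiple of $\delta^3$ in the consistent case, and of $\delta^2$ in the inconsistent case. Lemma 8 now gives (iv) and (v). ■

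**Corollary 9** *Algorithm 1 converges to a point of $S$ for all Mosco-convergent perturbations and all starting points if and only if the problem is robust. If $A$ is injective, every problem falls under (i), (ii) or (iii).*

**Proof.** The sequence $\delta_k=(\varepsilon_0+\dots+\varepsilon_k)^{-1/3}$ tends to zero and satisfies $\sum\varepsilon_k\delta_k^3=\infty$. So no problem in (ii)–(v) tolerates it. An injective matrix is constant on $S$ only if $S$ is a singleton. ■

The gaps in (iv) and (v) cannot be closed by a single exponent. For constant $\varepsilon_k$, define the *critical exponent* of a problem by

$$\mu^*=\sup\{\mu>0\mid\{(k+1)^{-1/\mu}\}\text{ is tolerated}\}.$$

**Theorem 10** *Let $\varepsilon_k\equiv\varepsilon$. Then $\mu^*\in[2,3]\cup\{\infty\}$ for consistent problems, and $\mu^*\in[1,2]\cup\{\infty\}$ for inconsistent ones. In each class, every one of these values is attained with $n=m=3$, $t=r=1$, $\Omega=R^3$, unit weights and $s=1/2$.*

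**Proof.** The inclusions follow from Theorem 7. With $A=I$, two equal balls or two disjoint balls give $\mu^*=\infty$. Two equal planes give $\mu^*=2$, and two distinct parallel planes give $\mu^*=1$. The other values are constructed in the Appendix. ■

Thus, with constant relaxation, a problem either accepts arbitrarily slow approximation or fails for some errors of order $k^{-1/3}$.

## 4 A perturbed simultaneous subgradient algorithm

Let $D_l=\{y\mid c_l(y)\le0\}$ for $l\ge1$, where each $c_l$ is a finite convex function. Following Yang [17], the algorithm [8, Algorithm 5] projects onto the sets

$$H_{l,k}=\{y\mid c_l(A_lx^k)+\langle\xi^{l,k},y-A_lx^k\rangle\le0\}\supseteq D_l,\qquad \xi^{l,k}\in\partial c_l(A_lx^k).$$

Put $H_{0,k}=\Omega$. These sets need not converge to the $D_l$, but Lemma 2 still applies.

**Theorem 11** *Let the problem be consistent, and let $\delta_k\to0$ with $\sum\varepsilon_k\delta_k^2<\infty$. Run Algorithm 1 with sets satisfying $h_\rho(D_{l,k},H_{l,k})\le K_\rho\delta_k$ for all $l,k,\rho$. Then $\{x^k\}$ converges to a solution of (1).*

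**Proof.** For $z\in S$ we have $\operatorname{dist}(A_lz,D_{l,k})\le K\delta_k$. Lemma 2 with $\bar v_l=0$ therefore has $\Gamma_l\ge-KE_k\delta_k$, where $E_k$ is the value of $E$ at step $k$. Hence

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\varepsilon_k\kappa E_k^2/2+K\varepsilon_k\delta_k^2 .$$

So $\lim\|x^k-z\|$ exists for every $z\in S$, and $\sum\varepsilon_kE_k^2<\infty$.

Choose a subsequence along which $E_k\to0$ and $x^k\to x^*$. Along it, $\operatorname{dist}(A_lx^k,H_{l,k})\to0$ for all $l$, by (6). This gives $x^*\in\Omega$. For $l\ge1$ we have $c_l(A_lx^k)\le\|\xi^{l,k}\|\operatorname{dist}(A_lx^k,H_{l,k})$, and subgradients are bounded on bounded sets. Thus $c_l(A_lx^*)\le0$. Hence $x^*\in S$, and $\lim\|x^k-x^*\|=0$. ■

The case $\delta_k=0$, $\varepsilon_k=1$, $\Omega=R^n$ is [8, Theorem 6]. The condition on $\{\delta_k\}$ cannot be weakened. For two opposite closed half-planes with a common boundary, described by affine functions, with $A=I$ and $\Omega=R^2$, we have $H_{l,k}=D_l$ and Theorem 7(iii) applies.

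## Appendix: Problems with a prescribed critical exponent

Write $x=(\xi,\zeta)$ with $\xi=(\xi_1,\xi_2)$, and let $e_1,e_2,e_3$ be the coordinate vectors. Take $Ax=(\xi,0)$ and $\Omega=R^3$. For $\sigma\in\{0,1\}$ let

$$C=\{x\in[-1,1]^3\mid\xi_1+\psi(\xi_2,\zeta)\le0\},\qquad Q=\{(\eta,\tau)\in R^2\times R\mid\tau\ge\sigma+\varphi(\|\eta\|)\}.$$

Put $b=2-\sigma$ and $\gamma=\varepsilon/2\le1/L$. We use two choices of $\varphi$ and $\psi$.

**(P)** For real numbers $2\le\nu\le q$, let $\varphi(d)=d^q$ and $\psi(\xi_2,\zeta)=|\xi_2|^\nu(2+\zeta\operatorname{sgn}\xi_2)^{1-\nu}$. Put $\mu_0=b+(\nu-1)/q$.

**(F)** Let $\varphi(0)=0$ and $\varphi(d)=\exp(-\log^2d)$ for $0<d\le\exp(-1)$, continued along its tangent line. Let $\psi=0$, and put $\mu_0=b+1$.

In both cases $\varphi$ is convex and increasing, and $\varphi(d)\le d^2$ for small $d$. The function $\psi$ is continuously differentiable and convex for $|\zeta|<2$. In (P) it is the sum of the perspectives of $(\xi_2)_+^\nu$ and $(\xi_2)_-^\nu$.

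We have $S=\{(0,0,\zeta)\mid|\zeta|\le1\}$ and $\min p=\sigma/2$. The problem falls under Theorem 7(iv) if $\sigma=0$, and under Theorem 7(v) if $\sigma=1$. The numbers $\mu_0$ fill the interval $(b,b+1]$, so the next lemma completes the proof of Theorem 10.

**Lemma 12** *For these problems, $\mu^*=\mu_0$.*

**Proof.** *Part 1: convergence.* Let $b\le\mu<\mu_0$ and $\delta_k=(k+1)^{-1/\mu}$. Consider any perturbation of this order, and denote its sets by $\Omega_k,C_k,Q_k$. By Lemma 3(ii), $R_k:=\operatorname{dist}(x^k,S)\to0$. For large $k$, the projection onto $\Omega_k$ is inactive, so

$$x^{k+1}=x^k-\gamma\nabla p_k(x^k).$$

It remains to prove that $\{\zeta^k\}$ converges.

Let $f(x)=\frac12\operatorname{dist}(Ax,Q)^2$. A point $(\eta,\tau)\in Q$ has either $\|\eta\|\ge\|\xi\|/2$ or $\|\eta-\xi\|\ge\|\xi\|/2$. Also $\operatorname{dist}(x,C)\ge|\zeta|-1$. Near $S$, this gives

$$\tfrac12\varphi(\|\xi\|/2)^b\le f(x)-\tfrac\sigma2\le2\varphi(\|\xi\|)^b,\qquad p(x)-\tfrac\sigma2\ge\tfrac12\varphi\big(\operatorname{dist}(x,S)/4\big)^b. \tag{15}$$

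On bounded sets the distance functions change by $O(\delta_k)$, so

$$\tfrac12\big(p-\tfrac\sigma2\big)-K\delta_k^b\le p_k-\tfrac\sigma2\le2\big(p-\tfrac\sigma2\big)+K\delta_k^b. \tag{16}$$

The same bounds hold for $f$ and its perturbation $f_k$.

A gradient step with $\gamma\le1/L$ satisfies, for every $z$,

$$\|x^{k+1}-z\|^2+2\gamma\big(p_k(x^{k+1})-p_k(z)\big)\le\|x^k-z\|^2,$$

see [4, Lemma 2.3]. Take $z=P_S(x^k)$ and use (15) and (16). For some $k_0$ and all $k\ge k_0$, we then have $R_k<1$ and

$$R_{k+1}^2+\tfrac\gamma2\varphi(R_{k+1}/4)^b\le R_k^2+K\delta_k^b. \tag{17}$$

Put $\rho_k=\varphi^{-1}(\delta_k)$. We claim that, for a large constant $H\ge1$,

$$R_k\le\bar R_k:=\min\{1,4H\rho_k\}\qquad(k\ge k_0).$$

Choose $H$ so that this holds at $k_0$. Concavity of $\varphi^{-1}$ gives $\rho_{k+1}/\rho_k\ge\delta_{k+1}/\delta_k\ge(k+1)/(k+2)$. Hence $\bar R_k^2-\bar R_{k+1}^2\le2/(k+2)\le2\delta_k^b$. If the claim held at $k$ and failed at $k+1$, then

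$$\varphi(R_{k+1}/4)\ge\varphi(H\rho_{k+1})\ge H\delta_k/2 .$$

Inequality (17) would give $\frac\gamma2(H/2)^b\le K+2$, which is false for large $H$. This proves the claim.

The function $f_k$ is convex and depends only on $\xi$. By (15) and (16), its oscillation on $\{\|\xi\|\le8H\rho_k\}$ is at most $K\varphi(8H\rho_k)^b$. Therefore

$$\|\nabla f_k(x^k)\|\le K\theta_k,\qquad\theta_k:=\varphi(8H\rho_k)^b/\rho_k .$$

Let $\chi_k=\rho_k^\nu$ in (P) and $\chi_k=\delta_k$ in (F). This sequence decreases to zero, and $\chi_k\ge\delta_k$. In (P), $\chi_k\theta_k$ is a constant multiple of $\delta_k^{\mu_0}$. In (F), $\rho_k=\exp(-\sqrt{\log(1/\delta_k)})$ for large $k$, so $\chi_k\theta_k=\delta_k^{\mu_0-o(1)}$. In both cases $\sum\chi_k\theta_k<\infty$.

Fix a compact interval $\Lambda\subset(-1,1)$, and let $k$ be large with $\zeta^k\in\Lambda$. Put $y=P_{C_k}(x^k)$ and $z=(0,0,\zeta^k)$, and write $g=x^k-y=(g_1,g_2,g_3)$. Then $\|y-z\|\le K\rho_k$.

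A ball of fixed radius $c$ about $z-e_1/2$ lies in $C_k$. Since $g$ is normal to $C_k$ at $y$, we get $g_1/2\ge(c-K\rho_k)\|g\|$. Thus $\|g\|\le Kg_1$.

The point $P_C(y)$ is within $K\delta_k$ of $y$, and its first coordinate is nonpositive. So the two points $P_C(y)\pm ce_3-K\chi_ke_1$ lie in $C$, for suitable constants $c$ and $K$. Hence $y\pm ce_3$ are within $K\chi_k$ of $C_k$, and normality gives $|g_3|\le K\chi_k\|g\|\le K\chi_kg_1$.

The first and third coordinates of the iteration now yield

$$|\zeta^{k+1}-\zeta^k|=\gamma|g_3|\le K\chi_k\big(\xi_1^k-\xi_1^{k+1}+K\theta_k\big).$$

Sum this by parts over any run of consecutive indices $k\ge k_1$ with $\zeta^k\in\Lambda$. The total movement of $\zeta^k$ during the run is at most

$$K\chi_{k_1}+K\sum_{k\ge k_1}\chi_k\theta_k,$$

which tends to zero as $k_1\to\infty$.

The steps $x^{k+1}-x^k$ also tend to zero, since $\nabla p=0$ on $S$. So $\zeta^k$ cannot cross any nondegenerate interval $\Lambda$ infinitely often. Its cluster points lie in $[-1,1]$, hence it converges. This proves $\mu^*\ge\mu_0$.

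*Part 2: nonconvergence.* In (F), Theorem 7 gives $\mu^*\le b+1=\mu_0$. In (P), it suffices to show that $\delta_k=(k+1)^{-1/\mu_0}$ is not tolerated. Put $\rho_k=\delta_k^{1/q}$, and now let $\theta_k=\delta_k^b/\rho_k$. Then

$$\theta_k\rho_k^\nu=\frac1{k+1},\qquad\frac1{k+1}\le\frac{\theta_k}{\rho_k}\le1 .$$

Fix a large $k_0$. For $k<k_0$, replace all three sets by $R^3$, so that the iterate does not move. For $k\ge k_0$, perturb only $Q$. We first prescribe the trajectory, and then construct sets $Q_k$ that produce it.

Start with $\zeta^{k_0}=0$. For numbers $\omega_k\in[-1,1]$ chosen below, let

$$\xi_2^k=\omega_k\rho_k,\quad\xi_1^k=\theta_k-\psi(\xi_2^k,\zeta^k),\quad g^k=x^k-P_C(x^k),\quad\zeta^{k+1}=\zeta^k-\gamma g_3^k .$$

Suppose that $|\zeta^k|\le1/2$. The function $\xi_1+\psi$ is Lipschitz on the cube and equals $\theta_k$ at $x^k$, and $x^k-\theta_ke_1\in C$. Hence $c\theta_k\le\|g^k\|\le\theta_k$.

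The point $y=P_C(x^k)$ is interior to the cube, and $|y_2|\le2\rho_k$. Therefore $g^k=g_1^k\,(1,\nabla\psi(y_2,y_3))$, where the two partial derivatives are $O(\rho_k^{\nu-1})$ and $O(\rho_k^\nu)$. It follows that $g_1^k\ge c\theta_k$, that $|y_2-\xi_2^k|\le\rho_k/2$, and that

$$|\zeta^{k+1}-\zeta^k|\le K\theta_k\rho_k^\nu,\qquad\omega_k(\zeta^{k+1}-\zeta^k)\ge\frac c{k+1}\quad\text{if }|\omega_k|=1. \tag{18}$$

Keep $\omega_k=1$ until $\zeta^k\ge1/4$. Then move $\omega_k$ to $-1$ by increments $\theta_k/\rho_k$, the last one possibly smaller. Keep it there until $\zeta^k\le-1/4$, move it back in the same way, and repeat.

Each phase is finite, because the harmonic series diverges. During a passage of $\omega_k$, the numbers $\theta_k/\rho_k$ add up to at most $3$, so by (18) $\zeta^k$ moves by at most $3K\rho_{k_0}^{\nu+1}$. Thus $|\zeta^k|\le1/2$ throughout, and $\{\zeta^k\}$ does not converge.

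This trajectory is generated by Algorithm 1 provided that $\nabla f_k(x^k)=(G^k,0)$, where

$$G^k=(\xi^k-\xi^{k+1})/\gamma-(g_1^k,g_2^k).$$

Since $\rho_k-\rho_{k+1}\le\rho_k/(k+1)\le\theta_k$ and $\psi$ is Lipschitz on the cube, we have $\|G^k\|\le K\theta_k$. Put $\eta^k=\xi^k-G^k$ and $T_k=\sigma+\delta_k+\|\eta^k\|^q$, and let

$$Q_k=Q\cap\{(\eta,\tau)\mid\tau\ge T_k+\langle G^k,\eta-\eta^k\rangle/T_k\}.$$

The projection of $Ax^k$ onto this half-space is $(\eta^k,T_k)$, which lies in $Q$. It is therefore the projection onto $Q_k$, and $\nabla f_k(x^k)=(G^k,0)$ as required.

Finally, $\|\eta^k\|\le K\rho_k$ and $\|G^k\|/T_k\le K\rho_k^{q-1}$. Young's inequality gives, for all $\eta$,

$$T_k+\langle G^k,\eta-\eta^k\rangle/T_k\le\sigma+\|\eta\|^q+K\delta_k .$$

Thus $Q+K\delta_ke_3\subseteq Q_k\subseteq Q$, and the perturbation is of order $\{\delta_k\}$. ■
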